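\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\rE{\mathrm{E}}
\def\rB{\mathrm{B}}
\def\rS{\mathrm{S}}
\def\ri{\mathrm{i}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\s}{\mathfrak{s}}
\newcommand*\der{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Error expansions for switching Hamiltonian Monte Carlo\\ at every refreshment rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

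\begin{document}
\maketitle

\begin{abstract}
We study Sharma's six symmetric splitting integrators for switching Hamiltonian Monte Carlo. For every refreshment rate $\lambda>0$ we prove geometric ergodicity, uniformly in the step size $h$. We then expand the invariant measure in even powers of $h$, with coefficients independent of $h$. The remainder is $\cO(h^{2+s})$ in polynomially weighted total variation for every $s<\lambda/\sqrt L$, where $L$ is the Lipschitz constant of the forces. No convexity is assumed. The previous result gave second order for one integrator and large $\lambda$; under its hypotheses we obtain a remainder of order $2+2\sqrt2$ and fourth-order Richardson extrapolation. We also show that the expansion cannot in general be continued. There are smooth two-component mixtures for which our exponent is within one of the best possible, up to an arbitrarily small loss.
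\end{abstract}

{\small\noindent\textbf{\textit{AMS subject classifications.}} 65C30, 65C05, 60J25, 60H35}

\section{Introduction}

Finite mixtures are a basic modelling tool in statistics, and averages with respect to them often have to be computed by simulation. One method is to add a regime variable which selects a component of the mixture and switches at random. Tretyakov \cite{Tre25} developed it for overdamped Langevin dynamics.

Sharma \cite{Sha26} combined switching with the randomized Hamiltonian Monte Carlo method of \cite{BRSS17} and introduced six symmetric splitting integrators. Let $\mu$ be the target and $\mu_h$ the invariant measure of an integrator with step $h$. For the integrator [SEBES], the main theorem of \cite{Sha26} states that
\begin{equation}\label{old}
\mu(\varphi)-\mu_h(\varphi)=h^2c_h(\varphi)+\cO(h^3)
\end{equation}
for measurable $\varphi$ of quadratic growth, provided the refreshment rate $\lambda$ exceeds an explicit threshold. The coefficient $c_h(\varphi)$ is bounded but depends on $h$, so \eqref{old} does not by itself justify extrapolation. Our contributions are the following.
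\begin{itemize}
\item[(i)] For every $\lambda>0$ and all six integrators we prove that
\begin{equation}\label{new}
\mu_h=\mu+\sum_{1\le j\le 1+s/2}h^{2j}\nu_j+\cO(h^{2+s}),\qquad 0\le s<\lambda/\omega,
\end{equation}
in total variation with any polynomial weight (Theorem~\ref{thm_exp}). The signed measures $\nu_j$ do not depend on $h$. The number $\omega$ bounds the rate at which Hamiltonian trajectories separate, and one may always take $\omega=\sqrt L$, where $L$ is the Lipschitz constant of the forces.

\item[(ii)] We prove that a restriction of this kind is necessary (Theorem~\ref{thm_lower}). For every integer $n\ge1$ there is a smooth mixture, with $\lambda/\sqrt L$ as close to $n$ as we wish, for which $\mu_h$ has no expansion in powers of $h$ in total variation beyond order $n+3$.
\end{itemize}

Two intermediate results may be useful elsewhere: geometric ergodicity of the integrators without a threshold on $\lambda$ (Theorem~\ref{thm_erg}), and derivative estimates for the Poisson equation of the continuous dynamics (Proposition~\ref{prop_poisson}). The lack of such estimates is pointed out in \cite[Section~4]{Sha26}. The positive results include the case of one regime, that is, randomized Hamiltonian Monte Carlo.

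Expansions of numerical invariant measures go back to Talay and Tubaro \cite{TT90}; see \cite{LMS16} for splittings of kinetic Langevin dynamics. For a Langevin diffusion with velocity jumps on the torus, \cite{GJM24} identifies the $h^2$ term for smooth observables, with remainder $\cO(h^3)$. These proofs use the diffusion. For the Bouncy Particle and Zig-Zag samplers, which have none, \cite{BDM23} proves second-order weak accuracy and gives a formal expansion of the invariant measure. We know of no earlier rigorous expansion of the form \eqref{new} for randomized or switching Hamiltonian Monte Carlo, nor of an earlier obstruction to one. The origins of our tools are discussed at the end of Section~\ref{sec_main}.

We write $z=(x,v)\in\R^{2d}$ and $w=1+|z|^2$. For a signed measure $\nu$ we put $\|\nu\|_r=\sup_{|\varphi|\le w^r}|\nu(\varphi)|$, so that $\|\cdot\|_0$ is the total variation norm. The norm of $L^p(\mu)$ is $|\cdot|_p$. Constants $c,C>0$ may change from line to line and never depend on $h$.

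\section{Switching Hamiltonian Monte Carlo}

Let $\cM=\{1,\dots,m\}$. We absorb the weights of the mixture into the potentials $U_i$. The target $\mu$ is the probability measure on $\R^{2d}\times\cM$ with density
\[
\rho(x,v,i)\propto e^{-U_i(x)-|v|^2/2}.
\]
We write $U$ for the function $(x,v,i)\mapsto U_i(x)$. Fix $\lambda>0$ and $\phi\in(0,\pi/2]$, and let
\[
\cR f(x,v,i)=\mathbb E f(x,v\cos\phi+Z\sin\phi,i),\qquad Z\sim\mathcal N(0,I_d).
\]
The process of \cite{Sha26} has generator $\cA=\rE+\rB+\rS$, where
\[
\rE=v\cdot\nabla_x+\lambda(\cR-I),\qquad \rB=-\nabla U\cdot\nabla_v,\qquad
\rS f(z,i)=\sum_{j\ne i}\q_{ij}(x)\big(f(z,j)-f(z,i)\big).
\]
We denote its semigroup by $P_t$, and the Hamiltonian vector field of regime $i$ by $\cH_i=v\cdot\nabla_x-\nabla U_i\cdot\nabla_v$.

\begin{assumption}\label{A1}
Each $U_i$ is $C^2$, and there are $L,\kappa>0$ and $\ell\in\R$ with $\|\nabla^2U_i(x)\|\le L$ and $x\cdot\nabla U_i(x)\ge\kappa|x|^2-\ell$ for all $x$ and $i$.
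\end{assumption}

\begin{assumption}\label{A2}
The rates $\q_{ij}$, $i\neq j$, are continuous, bounded and strictly positive, and satisfy the balance condition $\q_{ij}e^{-U_i}=\q_{ji}e^{-U_j}$.
\end{assumption}

We realize the switching by uniformization. Fix $\eta\ge1+\sup_{x,i}\sum_{j\neq i}\q_{ij}(x)$. At the rings of a Poisson clock of rate $\eta$, the regime is updated by the Markov matrix $\Pi(x)=I+\rS/\eta$, whose entries are positive. The Hamiltonian flow in the current regime, $\Pi$ and $\cR$ all preserve $\mu$. Hence so does $P_t$.

Throughout, $\omega>0$ is any number for which there is a symmetric positive definite matrix $M$ with
\begin{equation}\label{omega}
\big\|M^{-1/2}\big(M-\nabla^2U_i(x)\big)\big\|\le2\omega\qquad\text{for all }x,i.
\end{equation}
The choice $M=LI_d$ shows that $\omega=\sqrt L$ is admissible. For a Gaussian mixture with a common covariance, every $\omega>0$ is admissible. We measure tangent vectors by $|(\delta x,\delta v)|_M^2=\delta x\cdot M\delta x+|\delta v|^2$. Along the linearized Hamiltonian flow this quantity has derivative $2\,\delta x\cdot(M-\nabla^2U_i)\delta v$. Thus, whatever the sequence of regimes, tangent vectors grow by a factor at most $e^{\omega t}$ in time $t$.

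\section{Numerical integrators}

Each of $\rE,\rB,\rS$ generates a process that can be simulated exactly. For an ordering $(X_1,X_2,X_3)$ of these operators, the corresponding $[\rE,\rB,\rS]$ scheme of \cite{Sha26} has kernel
\begin{equation}\label{scheme}
\cP_h=e^{hX_1/2}e^{hX_2/2}e^{hX_3}e^{hX_2/2}e^{hX_1/2}.
\end{equation}
The ordering $(\rS,\rE,\rB)$ gives [SEBES].

We need the action of $\cP_h$ on densities. Let $\Theta f(x,v,i)=f(x,-v,i)$, and put
\[
\tilde\rE=\rE-v\cdot\nabla U,\qquad\tilde\rB=\rB+v\cdot\nabla U,\qquad\tilde\rS=\rS.
\]
These operators also sum to $\cA$, and
\[
e^{t\tilde\rE}f=e^{U}e^{t\rE}(e^{-U}f),\qquad e^{t\tilde\rB}f=e^{|v|^2/2}e^{t\rB}(e^{-|v|^2/2}f).
\]
The adjoint of $e^{tX}$ is $\Theta e^{tX}\Theta$, with respect to $\der x\otimes\mathcal N(0,I_d)$ if $X=\rE$, to Lebesgue measure if $X=\rB$, and to $\mu$ if $X=\rS$. Therefore
\begin{equation}\label{dual}
\mu\big(\Theta f\cdot e^{tX}\varphi\big)=\mu\big(\varphi\cdot\Theta e^{t\tilde X}f\big),\qquad X\in\{\rE,\rB,\rS\}.
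\end{equation}
In particular $\mu(\tilde Xf)=0$. Let $\cT_h$ be the product \eqref{scheme} with $\tilde X_l$ in place of $X_l$. Then $\cP_h$ maps the measure $(\Theta f)\mu$ to $(\Theta\cT_hf)\mu$.

By the symmetric Baker--Campbell--Hausdorff formula \cite[Section~III.4]{HLW06}, as formal series in three noncommuting letters,
\begin{equation}\label{bch}
\cT_h=\exp\Big(\sum_{l\ge0}h^{2l+1}\cS_l\Big),\qquad\cS_0=\cA,
\end{equation}
where $\cS_l$ is a linear combination of nested commutators of $2l+1$ letters from $\{\tilde\rE,\tilde\rB,\rS\}$. For [SEBES],
\begin{equation}\label{S1}
\cS_1=\tfrac1{12}[\tilde\rB,[\tilde\rB,\tilde\rE]]-\tfrac1{24}[\tilde\rE,[\tilde\rE,\tilde\rB]]
+\tfrac1{12}[\rE+\rB,[\rE+\rB,\rS]]-\tfrac1{24}[\rS,[\rS,\rE+\rB]].
\end{equation}

\section{Main Results}\label{sec_main}

Theorems~4.1 and~4.4 of \cite{Sha26} require
\begin{equation}\label{threshold}
\lambda>\max\Big(\frac{2\sqrt2L/\sqrt\kappa}{\sin^2\phi},\ \frac{\sqrt2L/\sqrt\kappa}{2(1-\cos\phi)}\Big).
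\end{equation}
We first remove this condition. To do so we use the balance condition, which in \cite{Sha26} enters the error analysis but not the proof of ergodicity.

\begin{theorem}[Geometric ergodicity]\label{thm_erg}
Let Assumptions~\ref{A1}--\ref{A2} hold, let $\lambda>0$, and let $r\ge1$ be an integer. There are $h_0,C,\gamma>0$ such that, for $0<h\le h_0$, each of the six schemes has a unique invariant probability measure $\mu_h$, and
\[
\|\delta_{(z,i)}\cP_h^n-\mu_h\|_r\le Cw(z)^re^{-\gamma nh},\qquad
\|\delta_{(z,i)}P_t-\mu\|_r\le Cw(z)^re^{-\gamma t}.
\]
\end{theorem}

It follows from the next two lemmas, which hold under the same hypotheses. Put $t_0=(6L)^{-1/2}$, $\mathcal Q_h=\cP_h^{2\lceil t_0/h\rceil}$ for $h>0$, and $\mathcal Q_0=P_{2t_0}$.

\begin{lemma}\label{lem_minor}
Let $\nu$ be the uniform law on $\{|z|\le1\}\times\{1\}$. For every compact $\mathcal C\subset\R^{2d}$ there is $\alpha>0$ such that $\mathcal Q_h((z,i),\cdot)\ge\alpha\nu$ for all $z\in\mathcal C$, $i\in\cM$ and $0\le h\le t_0$.
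\end{lemma}

\begin{lemma}\label{lem_drift}
There are a function $F$ with $cw^r\le F\le Cw^r$ and constants $c_1,h_0>0$ such that $\cA F\le-c_1F+C$, and $\cP_hF\le(1-c_1h)F+Ch$ for $h\le h_0$.
\end{lemma}

The expansion needs some smoothness, measured by an integer $k\ge0$.

\begin{assumption}\label{A3}
$U_i\in C^{k+4}$ and $\q_{ij}\in C^{k+3}$, and their derivatives up to these orders belong to $L^p(\mu)$ for every $p<\infty$.
\end{assumption}

Polynomial growth of the derivatives is sufficient. Assumption~3 of \cite{Sha26}, which we read as integrability of all polynomials in the derivatives up to order eight, implies ours with $k=4$.

Write $\cK g=\int_0^\infty P_t(g-\mu(g))\der t$ for the centred solution of the Poisson equation $\cA f=\mu(g)-g$. Define
\begin{equation}\label{rec}
f_0=1,\qquad f_j=\cK\sum_{l=1}^j\cS_lf_{j-l},\qquad\nu_j=(\Theta f_j)\,\mu .
\end{equation}

\begin{theorem}[Error expansion]\label{thm_exp}
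Let $\lambda>0$ and $0\le s<\lambda/\omega$, and let Assumptions~\ref{A1}--\ref{A3} hold with $k=\lfloor s\rfloor$. Put $J=\lfloor s/2\rfloor+1$. For each of the six schemes, \eqref{rec} defines functions $f_1,\dots,f_J\in\bigcap_{p<\infty}L^p(\mu)$. For every integer $r\geq 0$ there are $C,h_0>0$ such that
\begin{equation}\label{expansion}
\Big\|\mu_h-\mu-\sum_{j=1}^Jh^{2j}\nu_j\Big\|_r\le Ch^{2+s},\qquad0<h\le h_0.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm_exp}, let $a_0,\dots,a_{n-1}$ satisfy $\sum_la_l=1$ and $\sum_la_l4^{-jl}=0$ for $1\le j<n$. Then
\[
\Big\|\sum_{l=0}^{n-1}a_l\,\mu_{h/2^l}-\mu\Big\|_r\le Ch^{\min(2n,\,2+s)} .
\]
In particular $\|\mu_h-\mu\|_r\le Ch^2$ for every $\lambda>0$. If \eqref{threshold} holds and Assumption~\ref{A3} holds with $k=2$, then
\[
\|\mu_h-\mu-h^2\nu_1-h^4\nu_2\|_r\le Ch^{2+2\sqrt2},\qquad
\big\|\tfrac43\mu_{h/2}-\tfrac13\mu_h-\mu\big\|_r\le Ch^4.
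\]
\end{corollary}

The first claim is immediate from \eqref{expansion}. For the last, Assumption~\ref{A1} forces $\kappa\le L$, so \eqref{threshold} gives $\lambda/\sqrt L>2\sqrt2$ and we may take $s=2\sqrt2$.

The finite order in \eqref{expansion} is a property of the integrator and not only of our proof.

\begin{theorem}[Breakdown of the expansion]\label{thm_lower}
Let $d=1$, $m=2$, $\phi\in(0,\pi/2]$ and $\varepsilon_0>0$, and let $n\ge1$ be an integer. There are a refreshment rate $\lambda\in(n-\varepsilon_0,n)$ and smooth potentials and rates, satisfying Assumptions~\ref{A1}--\ref{A3} with $L=1$ and every $k$, such that the invariant measure of $\mathrm{[SEBES]}$ has the following property. If $\beta>n+3$, there are no real numbers $\alpha_1,\dots,\alpha_N$ and finite signed measures $\pi_1,\dots,\pi_N$ with
\begin{equation}\label{false}
\Big\|\mu_h-\sum_{j=1}^Nh^{\alpha_j}\pi_j\Big\|_0=\cO(h^\beta),\qquad h\to0.
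\end{equation}
\end{theorem}

So every order below $2+\lambda/\sqrt L$ is reached for smooth data, while $3+\varepsilon+\lambda/\sqrt L$ fails in general for each $\varepsilon>0$. The examples have $\kappa=1/2$, so for large $n$ they also satisfy \eqref{threshold}.

We now comment on the methods. To pass from a one-step defect to the error in $\mu_h$ we invert $I-\cP_h$, which is the discrete Poisson equation argument of \cite{Sha26}. We apply it to a corrected density rather than to $\rho$, as is done for Langevin dynamics in \cite{LMS16}. The Lyapunov function is of the type used in \cite{MSH02,BRSS17}, but it depends on the regime. Minorization by two refreshments appears in \cite{BRSS17,Sha26}.

The corrections must be differentiable, although $P_t$ is not strong Feller. We split $P_T$ into a smoothing kernel and a small one. Bena\"im and Tough \cite{BT22,BT23} use such a decomposition to prove regularity of stationary densities under fast switching on compact spaces. That regularity is decided by a competition between the jump rate and the expansion rate of the flow is also known from \cite{BHM15,Loc18}. Here the stationary density is explicit and smooth, and the competition takes place in its corrections.

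For Theorem~\ref{thm_lower} we show that a local maximum of one potential gives $\nu_1$ a logarithmic singularity along a curve. The other regime crosses this curve in steps of length proportional to $h$, and the resulting aliasing is incompatible with \eqref{false}. Lemma~\ref{lem_avg} is an elementary form of velocity averaging \cite{GLPS88}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm_erg}}

\begin{proof}[Proof of Lemma~\ref{lem_minor}]
Split $\mathcal Q_h$ into two stages of equal duration $t_h\in[t_0,2t_0]$. In each stage the refreshment clock and the switching clock both run for time $t_h$. Measured in the time of the $\rE$ steps, the motion between refreshments is
\[
\der x=v\der t,\qquad\der v=-\nabla U(x)\,\beta_h(\der t).
\]
Here $\beta_0$ is Lebesgue measure, and for $h>0$ it is a sum of point masses with $\beta_h(I)\le|I|+h$ for every interval $I$. By Gronwall's lemma, over times at most $2t_0$ the flow maps and their inverses are Lipschitz and bounded at the origin, uniformly in $h$ and in the sequence of regimes.

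In the first stage, require that there is no refreshment, that the switching clock rings exactly once, and that the ring leads to regime $1$. The trajectory stays in a fixed compact set, on which the entries of $\Pi$ are bounded below. So this event has probability at least $c$.

In the second stage, require that the switching clock does not ring and that there are exactly two refreshments, one in $[0,t_0/3]$ and one in $[2t_0/3,t_0]$. This also has probability at least $c$. Condition on the two times. Let $\tau\in[t_0/3,t_0]$ be their difference, $v_1,v_2$ the velocities just after them, and $x_2$ the position at the second. If $v_1$ is changed by $u$, the change $\delta x(t)$ in the position at time $t\le\tau$ after the first refreshment satisfies
\[
|\delta x(t)-tu|\le L\tau(\tau+h)\sup_{[0,\tau]}|\delta x|\le\tfrac13\sup_{[0,\tau]}|\delta x| .
\]
Hence $\sup|\delta x|\le\frac32\tau|u|$ and $|\delta x(\tau)-\tau u|\le\frac12\tau|u|$. By the contraction principle, $v_1\mapsto x_2$ is a bi-Lipschitz bijection of $\R^d$. So the map from $(v_1,v_2)$ to the final state is a bi-Lipschitz bijection of $\R^{2d}$. Its Lipschitz constants and its value at $0$ are bounded uniformly. The density of $(v_1,v_2)$ is a product of two Gaussian transition densities, and is uniformly bounded below on bounded sets. A change of variables completes the proof.
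\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_drift}]
Assumption~\ref{A1} gives
\begin{equation}\label{quad}
c|x|^2-C\le U_i(x)\le C(1+|x|^2).
\end{equation}
Let $\gamma_0=\lambda(1-\cos\phi)$ and
\[
W=C_0+U_i(x)+\tfrac12|v|^2+\varepsilon\big(x\cdot v+\tfrac12\gamma_0|x|^2\big),\qquad F=W^r .
\]
For large $C_0$ and all small $\varepsilon$ we have $cw\le W\le Cw$ and $W\ge|v|^2/3$. The constants here and in the next paragraph do not depend on $\varepsilon$.

Put $a=\frac12|v|^2\sin^2\phi$ and $b=\varepsilon(1-\cos\phi)\,x\cdot v$, so that $W(x,v\cos\phi,i)=W-a-b$. Since $a|b|+b^2\le C\varepsilon|v|^2w$,
\[
\cR F=(W-a)^r-rbW^{r-1}+\cO(\varepsilon|v|^2w^{r-1})+\cO(w^{r-1/2}).
\]
We have $0\le a/W\le3/2$, and $(1-t)^r-1\le-t/3$ on $[0,3/2]$. Also $\cH_iW=\varepsilon(|v|^2-x\cdot\nabla U_i+\gamma_0x\cdot v)$. The terms in $x\cdot v$ cancel, and
\[
(\rE+\rB)F\le W^{r-1}\Big(-\tfrac16\lambda|v|^2\sin^2\phi+C\varepsilon|v|^2-r\varepsilon\kappa|x|^2\Big)+Cw^{r-1/2}.
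\]
Fixing $\varepsilon$ small gives $(\rE+\rB)F\le-3c_1F+C$ for some $c_1>0$.

A switch from $i$ to $j$ changes $W$ by $u=U_j-U_i$, and the balance condition gives $\q_{ij}\le Ce^{-u}$. As $\sup_{u>0}e^{-u}((W+u)^r-W^r)\le Cw^{r-1}$, we obtain
\begin{equation}\label{Sdrift}
\rS F\le Cw^{r-1},\qquad e^{t\rS}F\le F+Ctw^{r-1}.
\end{equation}
This proves the bound on $\cA F$.

Let $X\in\{\rE,\rB,\rS\}$, $Y\in\{\rE,\rB\}$ and $t\le1$. We have $e^{tX}w^j\le Cw^j$ for each $j$. Since $\nabla^2U_i$ is bounded, $YF=\cO(w^r)$ and $\nabla(YF)=\cO(w^{r-1/2})$, so $XYF=\cO(w^r)$. Dynkin's formula gives
\[
e^{tY}F=F+tYF+\cO(t^2w^r),\qquad e^{tX}YF=YF+\cO(tw^r).
\]
Apply the five positive operators in \eqref{scheme} in turn, using these relations and \eqref{Sdrift}. The result is
\[
\cP_hF\le F+h(\rE+\rB)F+Chw^{r-1}+Ch^2w^r,
\]
which is at most $(1-c_1h)F+Ch$ for small $h$.
\end{proof}

We use Harris' theorem in the form of \cite{HM11}. Suppose $\mathcal QF\le aF+b$ with $a<1$, and $\mathcal Q(y,\cdot)\ge\alpha\nu$ on $\{F\le R\}$ for some $R>2b/(1-a)$. Then $\mathcal Q$ has a unique invariant law, and converges to it geometrically in the norm weighted by $1+F$, with constants depending only on $a,b,R,\alpha$. By the two lemmas this applies to $\mathcal Q_h$, uniformly in $0\le h\le h_0$. By uniqueness, the invariant law is invariant for $\cP_h$ when $h>0$, and equals $\mu$ when $h=0$. Lemma~\ref{lem_drift} controls the intermediate times. Theorem~\ref{thm_erg} follows.

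If $\nu$ is a signed measure of total mass one with $\|\nu\|_r<\infty$, then $\nu-\mu_h=\sum_{n\ge0}(\nu-\nu\cP_h)\cP_h^n$. Hence
\begin{equation}\label{stab}
\|\nu-\mu_h\|_r\le Ch^{-1}\|\nu\cP_h-\nu\|_r,\qquad r\ge 1 .
\end{equation}

\subsection{Regularity of the Poisson equation}\label{sec_poisson}

Let Assumptions~\ref{A1}--\ref{A3} hold, and let $k<s<\min(k+1,\lambda/\omega)$.

Let $\cD^j$ be the space of functions whose weak derivatives in $z$ up to order $j$ lie in $L^p(\mu)$ for all $p<\infty$. It is a Fr\'echet space with seminorms $|f|_{j,p}=\sum_{l\le j}|\nabla^lf|_p$, $p\ge2$, where $\nabla^lf$ is normed as a multilinear form with respect to $|\cdot|_M$. Smooth compactly supported functions are dense, so identities between bounded operators need only be checked on them. We write $f_\varepsilon=\cO_j(a_\varepsilon)$ if the family $f_\varepsilon/a_\varepsilon$ is bounded in $\cD^j$.

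By \eqref{quad} and H\"older's inequality, a set is bounded in $\cD^0$ if and only if $\sum_i\int|f|^pe^{-\delta|z|^2}\der z$ is bounded on it for every $p<\infty$ and $\delta>0$. We use three facts.
\begin{itemize}
\item[(D1)] Multiplication, and evaluation in a different regime, are bounded operations on $\cD^j$.
\item[(D2)] Let $\Phi$ range over volume-preserving $C^j$ diffeomorphisms with components bounded in $\cD^j$, with $\Phi(0)$ bounded, and with $\Phi,\Phi^{-1}$ uniformly Lipschitz. Then the maps $f\mapsto f\circ\Phi$ are uniformly bounded on $\cD^j$.
\item[(D3)] $\cR$, $\nabla_v\cR$ and $\cR\nabla_v$ extend to bounded operators on $\cD^j$.
\end{itemize}
The first two follow from the description of bounded sets, the chain rule and a change of variables. For the third, $\nabla_x$ commutes with $\cR$, $\nabla_v\cR=\cos\phi\,\cR\nabla_v$, and
\[
\cR\nabla_vf=(\sin\phi)^{-1}\mathbb E\big[Zf(x,v\cos\phi+Z\sin\phi,i)\big].
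\]
Let $\Phi^\s_t$ be the Hamiltonian flow along a prescribed piecewise constant regime path $\s$. For fixed $T$, these maps satisfy (D2) for $j\le k+3$, uniformly in $\s$ and $t\le T$. This follows by induction on $j$. Indeed, for $j\ge2$, $\nabla^j\Phi^\s_t$ solves a linear equation with bounded coefficients, whose source is a polynomial in lower derivatives of $\Phi_t^\s$ and in $(\nabla^lU)\circ\Phi_t^\s$, $l\le j+1$.

We say that $f\in\cD^s$ if there are $f_\varepsilon\in\cD^{k+1}$, $0<\varepsilon\le1$, with
\begin{equation}\label{frac}
f-f_\varepsilon=\cO_j(\varepsilon^{s-j})\quad(0\le j\le k),\qquad f_\varepsilon=\cO_{k+1}(\varepsilon^{s-k-1}).
\end{equation}
A family is bounded in $\cD^s$ if \eqref{frac} holds uniformly. An operator that is bounded on each of $\cD^0,\dots,\cD^{k+1}$ preserves bounded sets of $\cD^s$.

\begin{proposition}\label{prop_poisson}
The operator $\cK$ is bounded on $\cD^0,\dots,\cD^k$ and preserves bounded sets of $\cD^s$. If $g\in\cD^{k+1}$ and $\mu(g)=0$, the approximations \eqref{frac} of $f=\cK g$ can be chosen with $\mu(f_\varepsilon)=0$ and
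\begin{equation}\label{graph}
\cA f_\varepsilon+g=\cO_j(\varepsilon^{s-j}),\qquad0\le j\le k+1 .
\end{equation}
\end{proposition}

Two refreshments smooth in $x$ unless the time between them is close to a conjugate time. The next lemma shows that such times are rare.

\begin{lemma}\label{lem_conj}
Let $Y''=-H(t)Y$, $Y(0)=0$, $Y'(0)=I_d$, where $H$ is a measurable symmetric matrix function with $\|H\|\le L$. Then the measure of $\{t\le T:|\det Y(t)|\le\delta\}$ tends to zero as $\delta\to0$, uniformly in $H$.
\end{lemma}

\begin{proof}
First fix $H$. The matrix $Y^\top Y'-Y'^\top Y$ is constant, hence zero. Suppose $V=\ker Y(t_*)\neq\{0\}$. Then $Y'(t_*)V$ is orthogonal to the range of $Y(t_*)$, and $Y'(t_*)$ is injective on $V$ by uniqueness for the differential equation. In a basis adapted to $V\oplus V^\perp$ we get $\det Y(t)=(t-t_*)^{\dim V}(c_*+o(1))$ with $c_*\ne0$. So $\det Y$ has finitely many zeros in $[0,T]$.

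Suppose the claim fails along $H_n$ and $\delta_n\to0$. Along a subsequence, $H_n\to H$ weakly-$*$ in $L^\infty$, and $Y_n\to Y$ in $C^1$, where $Y$ is the solution for $H$. The sets in question then lie in $\{|\det Y|\le o(1)\}$, whose measure tends to zero. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem_split}
Let $s<s'<\lambda/\omega$. There are $T>0$ and a decomposition $P_T=\Delta+\Gamma$ such that, with $b=e^{\omega T}$:
\begin{itemize}
\item[(a)] $\Gamma:\cD^{j-1}\to\cD^j$ is bounded for $1\le j\le k+1$;
\item[(b)] the operators $b^{(s'-j)l}\Delta^l$, $l\ge0$, and $e^{-j\omega t}P_t$, $t\ge0$, are uniformly bounded on $\cD^j$ for $0\le j\le k+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $T$ with $(2+\lambda T)e^{-\lambda T}\le e^{-s'\omega T}$. In an estimate of $j$ derivatives, ``l.o.t.'' denotes a quantity bounded by $C|f|_{j-1,p'}$ for some $p'$. It is zero if $j=0$.

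\emph{Step 1.} Let $G_t$ be the semigroup of the process without refreshments. The Hamiltonian flow for time $t\le T$, the matrix $\Pi$ and $\cR$ are contractions of $L^p(\mu)$. By the chain rule, (D1) and (D2), each of them satisfies
\begin{equation}\label{top}
|\nabla^jXf|_p\le e^{j\omega t}|\nabla^jf|_p+\text{l.o.t.},
\end{equation}
with $t=0$ for $\Pi$ and $\cR$. By induction on $j$, a product of $n$ such factors of total duration $t\le T$ satisfies \eqref{top} with last term $Cn^j|f|_{j-1,p'}$. Here $C$ and $p'$ are independent of $n$, because the leading term involves no change of $p$. Averaging over the Poisson clocks shows that $G_t$ and $P_t$ satisfy \eqref{top}, uniformly in $t\le T$.

\emph{Step 2.} Conditioning on the first two refreshments gives
\begin{equation}\label{duhamel}
P_T=e^{-\lambda T}G_T+\lambda e^{-\lambda T}\!\int_0^T\!G_t\cR G_{T-t}\der t
+\lambda^2\!\iint_{t+t'\le T}\!e^{-\lambda(t+t')}G_{t'}\cR G_t\cR P_{T-t-t'}\der t\der t' .
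\end{equation}
By uniformization on $[0,T]$,
\begin{equation}\label{paths}
G_tu(z,i)=\int p_\s(z)\,u\big(\Phi^\s_t(z),\s(t)\big)\,\mathfrak m_i(\der\s).
\end{equation}
Here $\mathfrak m_i$ is the law of the $n$ ring times combined with counting measure on the $m^n$ sequences of regimes, and $p_\s$ is the product of the corresponding entries of $\Pi$ along the trajectory. We have $p_\s=\cO_{k+1}((1+n)^{k+1})$, and every power of $1+n$ is $\mathfrak m_i$-integrable.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Write $\Phi_t^\s=(x_t,v_t)$ and $Y=\partial x_t/\partial v$, so that $Y'=\partial v_t/\partial v$. Define $G^\flat_t$ by inserting the factor $\chi(\det Y/\delta)$ in \eqref{paths}, and put $G_t^\sharp=G_t-G_t^\flat$. Let $\Gamma$ be the last term of \eqref{duhamel} with $G_t^\sharp$ in place of $G_t$, and let $\Delta=P_T-\Gamma$.

\emph{Step 3: proof of (a).} Let $u=\cR f$, $\Phi=\Phi_t^\s$ and $\psi=p_\s\,(1-\chi(\det Y/\delta))$. On the support of $\psi$ the matrix $Y$ has a bounded inverse, and
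\[
(\nabla_xu)\circ\Phi=Y^{-\top}\big(\nabla_v(u\circ\Phi)-Y'^\top(\nabla_vu)\circ\Phi\big).
\]
Hence each first derivative of $\psi\,u\circ\Phi$ is a sum of terms of the forms
\[
a\,u\circ\Phi,\qquad a\,(\partial_{v_l}u)\circ\Phi,\qquad\partial_{v_l}(a\,u\circ\Phi),
\]
with $a=\cO_k((1+n)^{k+1})$. Apply $\cR$ and use (D1)--(D3). This shows that $\nabla\cR G_t^\sharp\cR$ is bounded on $\cD^{j-1}$, uniformly in $t\le T$. Step~1 now gives (a), for every $\delta>0$.

\emph{Step 4: proof of (b).} By Lemma~\ref{lem_conj}, $\vartheta=\sup_{z,i}\int_0^TG_t^\flat1\der t$ tends to zero with $\delta$. For $u_t\ge0$, H\"older's inequality gives
\[
\int_0^TG^\flat_tu_t\der t\le\vartheta^{1-1/p}\Big(\int_0^TG_t(u_t^p)\der t\Big)^{1/p}.
\]
If $\vartheta\le1$ and $p\ge2$, the right side has $L^p(\mu)$ norm at most $(1+T)\vartheta^{1/2}\sup_t|u_t|_p$. Differentiating \eqref{paths} with the cutoff shows that $|\nabla^jG_t^\flat u|\le e^{j\omega t}G_t^\flat|\nabla^ju|$ pointwise, up to a term whose $L^p(\mu)$ norm is at most $C_\delta|u|_{j-1,p'}$. Combining these bounds with \eqref{top} and \eqref{duhamel},
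\[
|\nabla^j\Delta f|_p\le\big((1+\lambda T)e^{-\lambda T}b^j+C_T\vartheta^{1/2}\big)|\nabla^jf|_p+\text{l.o.t.},
\]
where $C_T$ does not depend on $p$ or $\delta$. Fix $\delta$ so small that the bracket is at most $b^{j-s'}$.

If $f$ is bounded in $\cD^j$ and the claim on $\Delta^l$ is known for $j-1$, then
\[
|\nabla^j\Delta^{l+1}f|_p\le b^{j-s'}|\nabla^j\Delta^lf|_p+Cb^{(j-1-s')l},
\]
with no last term if $j=0$. As $b>1$, the claim follows for $j$. The same induction, applied to \eqref{top} for $P_T$, gives the claim on $P_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_poisson}]
Suppose $|g|_{2p}\le1$ and truncate $g$ at level $R$. The discarded part has $L^p(\mu)$ norm at most $1/R$. By Theorem~\ref{thm_erg}, $|P_tg-\mu(g)|_p\le2/R+CRe^{-\gamma t}$. Taking $R=e^{\gamma t/2}$ shows that $\cK$ is bounded on $\cD^0$.

Let $\mu(g)=0$ and $f=\cK g$. Then $f=P_Tf+\int_0^TP_tg\der t$, and $\Delta^lf\to0$ in $\cD^0$. Therefore
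\begin{equation}\label{series}
f=\sum_{l\ge0}\Delta^lu,\qquad u=\Gamma f+\int_0^TP_tg\der t .
\end{equation}
If $1\le j\le k$, $g\in\cD^j$ and $f\in\cD^{j-1}$, then $u\in\cD^j$, and the series converges in $\cD^j$ because $j<s'$. By induction, $\cK$ is bounded on $\cD^j$.

If $g\in\cD^s$, then $\Gamma f\in\cD^{k+1}$, so $u\in\cD^s$. Let $u_\varepsilon$ be its approximations, and put
\[
f_\varepsilon=\sum_{l:\ \varepsilon b^l\le1}\Delta^lu_{\varepsilon b^l}.
\]
We have $\sum_lb^{(j-s')l}(\varepsilon b^l)^{s-j}\le C\varepsilon^{s-j}$ for $j\le k+1$, and $\sum_{\varepsilon b^l>1}b^{(j-s')l}\le C\varepsilon^{s'-j}$ for $j\le k$. This proves \eqref{frac}, uniformly over bounded sets of $g$.

Finally let $g\in\cD^{k+1}$. For $a>(k+1)\omega$, the resolvent $\mathcal J=\int_0^\infty e^{-at}P_t\der t$ is bounded on $\cD^0,\dots,\cD^{k+1}$. We have $f=\mathcal J(af+g)$, and $(a-\cA)\mathcal J=I$ on $\cD^1$ by Dynkin's formula and density. Put $f'_\varepsilon=\mathcal J(af_\varepsilon+g)$. Then
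\[
f-f'_\varepsilon=a\mathcal J(f-f_\varepsilon),\qquad\cA f'_\varepsilon+g=a(f'_\varepsilon-f_\varepsilon).
\]
So $f_\varepsilon'$ satisfies \eqref{frac} and \eqref{graph}. Subtracting its mean, which is $\cO(\varepsilon^s)$, preserves both.
\end{proof}

We record a uniformity statement for Section~\ref{sec_lower}. Ergodicity was used only to bound $f$ in $\cD^0$. Neither Lemma~\ref{lem_split} nor \eqref{series} uses a lower bound on the rates. Therefore:
\begin{itemize}
\item[(U)] Fix the potentials. Let $\lambda$ vary in a compact subset of $(s\omega,\infty)$, and let the rates vary subject to Assumption~\ref{A2}, staying uniformly bounded and bounded in $\cD^{k+3}$. If $g$ stays bounded in $\cD^s$ and $\cK g$ stays bounded in $\cD^0$, then $\cK g$ stays bounded in $\cD^s$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm_exp}}

Increasing $s$ slightly if it is an integer, we may assume $k<s<k+1$. We may also assume $r\geq1$.

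\begin{lemma}\label{lem_order}
Let $2\le l\le k+3$. A nested commutator of $l$ letters from $\{\tilde\rE,\tilde\rB,\rS\}$ extends to a bounded operator $\cD^j\to\cD^{j-l+1}$ for $l-1\le j\le k+3$. Its values have mean zero.
\end{lemma}

\begin{proof}
Write $\tilde\rE=\mathrm T+\lambda(\cR-I)$, with $\mathrm T=v\cdot\nabla_x-v\cdot\nabla U$, and expand by multilinearity. A commutator containing $\cR-I$ or $\rS$ has at most $l-1$ differentiating letters. A commutator of the letters $\mathrm T$ and $\tilde\rB$ alone is a scalar differential operator of first order. Its coefficients are polynomials in $v$ and in derivatives of $U$ of order at most $l$, so they lie in $\cD^{k+4-l}\subset\cD^{j-l+1}$. The last claim follows from $\mu(\tilde Xf)=0$.
\end{proof}

Thus $\cS_l$ loses $2l$ derivatives for $l\ge1$. In particular $g=\cS_11\in\cD^{k+1}$. By Proposition~\ref{prop_poisson}, \eqref{rec} defines $f_j\in\cD^{k+2-2j}$ for $1\le j\le J$.

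Let $\sum_{a\ge0}h^aL_a$ be the formal power series of $\cT_h$. A direct Taylor expansion with remainder $h^{N+1}$ would cost $N+1$ derivatives. The next lemma saves one of them.

\begin{lemma}\label{lem_taylor}
Let $1\le N\le k+3$. There are $C$ and $p$ such that, for small $h$ and all $f$ with $f,\cA f\in\cD^N$,
\[
\Big|\cT_hf-\sum_{a=0}^Nh^aL_af\Big|_2\le Ch^{N+1}\big(|f|_{N,p}+|\cA f|_{N,p}\big).
\]
\end{lemma}

\begin{proof}
We first show that for $j\le k+3$ and $p<\infty$ there are $p',C,t_*$ with
\begin{equation}\label{short}
|e^{t\tilde X}f|_{j,p}\le C|f|_{j,p'},\qquad0\le t\le t_*,\quad X\in\{\rE,\rB,\rS\}.
\end{equation}
For $\rS$ this is (D1). Next,
\[
e^{t\tilde\rB}f=e^{tv\cdot\nabla U-t^2|\nabla U|^2/2}f(x,v-t\nabla U,i).
\]
The weight is at most $e^{Ctw}$, which is bounded in any given $L^p(\mu)$ for small $t$. So (D2) and H\"older's inequality apply.

For $\rE$ we have $e^{t\tilde\rE}f=\mathbb E[e^{U(x)-U(x_t)}f(z_t,i)]$, where $z_t=(x_t,v_t)$ is the $\rE$ process. Given the refreshment times, $z_t$ is affine in $z$ with bounded linear part, and $x_t=x+t(\theta v+\zeta)$ with $\theta\in[0,1]$ and $\zeta$ centred Gaussian of covariance at most $I_d$. Thus $|U(x)-U(x_t)|\le Ct(w+|\zeta|^2)$. If the process starts from $\mu$ and is weighted by $e^{U(x)-U(x_t)}$, its law at time $t$ is $\mu$, because $\rE$ preserves $\der x\otimes\mathcal N(0,I_d)$. By the Cauchy--Schwarz inequality, $\mathbb E_\mu|u(z_t,i)|^p\le C|u|_{2p}^p$ for small $t$. Differentiating under the expectation and using H\"older's inequality gives \eqref{short}.

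By density, the three semigroups are strongly continuous in these norms and satisfy $e^{t\tilde X}f-f=\int_0^te^{t'\tilde X}\tilde Xf\der t'$ on $\cD^1$. A finite product of them can therefore be differentiated in $t$, for small $t\geq0$, at the cost of one derivative of $f$ each time. In particular $t\mapsto\cT_tf$ is $C^N$ with values in $L^2(\mu)$, and its Taylor coefficients are $L_af$.

Write $\cT_t=e^{tY_1}\cdots e^{tY_5}$, where $\sum_lY_l=\cA$. In $\partial_t\cT_tf$, move each $Y_l$ to the right by means of
\[
Y_le^{tY_{l'}}=e^{tY_{l'}}Y_l+t\int_0^1e^{(1-\theta)tY_{l'}}[Y_l,Y_{l'}]e^{\theta tY_{l'}}\der\theta .
\]
This gives $\partial_t\cT_tf=\cT_t\cA f+tD_tf$, where $D_t$ is a finite sum of averages of products of semigroups with one commutator $[Y_l,Y_{l'}]$ inserted. By Lemma~\ref{lem_order} the commutator costs one derivative. So $t\mapsto D_tf$ is $C^{N-1}$, with norm at most $C|f|_{N,p}$, while $t\mapsto\cT_t\cA f$ is $C^N$, with norm at most $C|\cA f|_{N,p}$. Hence $\partial_t\cT_tf$ is a polynomial of degree at most $N-1$ plus $\cO(t^N)$. Integrate over $[0,h]$. The resulting polynomial must be the Taylor polynomial.
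\end{proof}

Let $\hat f_0=1$, and let $\hat f_1$ be the approximation of $f_1=\cK g$ given by Proposition~\ref{prop_poisson} with $\varepsilon=h$. For $2\le j\le J$ put $\hat f_j=\cK\sum_{l=1}^j\cS_l\hat f_{j-l}$. Let $N_j=k+3-2j\ge1$. Proposition~\ref{prop_poisson}, Lemma~\ref{lem_order} and induction give
\begin{equation}\label{hat}
\hat f_j,\ \cA\hat f_j=\cO_{N_j}(h^{s-k-1}),\qquad0\le j\le J.
\end{equation}
For $j\geq1$, $f_j-\hat f_j$ is the image of $f_1-\hat f_1$ under a fixed bounded operator $\cD^{2j-2}\to\cD^0$. As $2j-2\le k$, \eqref{frac} gives
\begin{equation}\label{hatdiff}
h^{2j}(f_j-\hat f_j)=\cO_0(h^{s+2}).
\end{equation}

Put $F_h=\sum_{j=0}^Jh^{2j}\hat f_j$, and apply Lemma~\ref{lem_taylor} to $\hat f_j$ with $N=N_j$. By \eqref{hat}, each remainder contributes $\cO(h^{2j+N_j+1+s-k-1})=\cO(h^{s+3})$. So, in $L^2(\mu)$,
\begin{equation}\label{resid}
(\cT_h-I)F_h=\sum_{a\ge1,\ 2j+a\le k+3}h^{2j+a}L_a\hat f_j+\cO(h^{s+3}).
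\end{equation}
Let $\Omega=\sum_lh^{2l+1}\cS_l$, and write $\sum_{n\ge0}\Omega^n/(n+1)!=\sum_bh^bM_b$. Then $M_b$ is a polynomial of degree $b$ in $\tilde\rE,\tilde\rB,\rS$. By \eqref{bch}, $L_a=\sum_{b+2l+1=a}M_b\cS_l$ for $a\ge1$. The sum in \eqref{resid} is therefore
\[
\sum_{b+2j+1\le k+3}h^{b+2j+1}M_b\Big(\sum_{l=0}^j\cS_l\hat f_{j-l}\Big).
\]
The inner sum vanishes by construction unless $j=1$. In that case $b\le k$, and it equals $\cA\hat f_1+g=\cO_b(h^{s-b})$. Thus $|(\cT_h-I)F_h|_2\le Ch^{s+3}$.

The measure $\nu=(\Theta F_h)\mu$ has mass one, and $\|\nu\cP_h-\nu\|_r\le|w^r|_2\,|(\cT_h-I)F_h|_2$. Now \eqref{stab} and \eqref{hatdiff} give \eqref{expansion}. \qed

\subsection{Proof of Theorem~\ref{thm_lower}}\label{sec_lower}

Let $U_1$ be smooth and even, with $|U_1''|\le1$, $U_1''=-1$ on $[-\frac18,\frac18]$, and $U_1''=1$ outside $[-\frac14,\frac14]$. Then $|U_1'(x)-x|\le\frac12$. Let $U_2=(x+K)^2/2$ with $K\in[1,2]$, so that $U_2'-U_1'\ge\frac12$. Call $q$ a \emph{profile} if $q(0)=1$ and $q\,(1+e^{U_2-U_1})$ is smooth, positive and constant outside a compact set. For small $\varepsilon>0$ take
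\begin{equation}\label{example}
\q_{12}=\varepsilon q,\qquad\q_{21}=\varepsilon qe^{U_2-U_1},\qquad\lambda=n-\varepsilon .
\end{equation}
Assumptions~\ref{A1}--\ref{A3} hold with $L=\omega=1$, $\kappa=\frac12$ and every $k$. We shall choose $K$, $q$ and $\varepsilon$, in this order.

Fix $\sigma=n-\frac14$ and $s\in(\sigma,n)$, and let $\varepsilon\le(n-s)/2$. Write $g=\cS_11$ and $f=f_1=\cK g\in\cD^s$. A superscript $(i)$ denotes restriction to regime $i$. By \eqref{frac} and \eqref{graph}, in the sense of distributions,
\begin{equation}\label{system}
\cH_if^{(i)}+\lambda(\cR-I)f^{(i)}+\q_{ij}(f^{(j)}-f^{(i)})=-g^{(i)},\qquad\{i,j\}=\{1,2\}.
\end{equation}
Since $(\rE+\rB)1=\rS1=0$, the last two terms of \eqref{S1} annihilate $1$. So $g^{(i)}$ is a polynomial in $\lambda,v,U_i',U_i'',U_i'''$. It does not depend on the rates, and it has mean zero in each regime.

At the origin $\cH_2=-K\partial_v$, which is transversal to the line $\{v=x\}$. Near the origin, define $\tau$ by $\cH_2\tau=1$ and $\tau=0$ on this line. Then $\partial_v\tau(0)\ne0$ and $\cH_1\tau(0)=0$. We write $\mathbf 1_i$ for the indicator of regime $i$.

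\begin{lemma}\label{lem_alias}
Suppose \eqref{false} holds with $\beta>n+3$. Then, for every smooth $a$ supported close enough to the origin, the image of the measure $a\mathbf 1_1\nu_1$ under $\tau$ has a $C^n$ density.
\end{lemma}

\begin{proof}
We may assume that the $\alpha_j$ are distinct and include $2$. By Theorem~\ref{thm_exp}, the coefficient of $h^2$ is $\nu_1$. Choose a neighbourhood $V$ of the origin on which $\partial_v\tau\ne0$ and $|\cH_1\tau|\le1/(4N)$. An \emph{amplitude} is a family $a=a_\xi$ of complex functions, indexed by large $\xi>0$, with a common compact support in $V$ and uniformly bounded derivatives of each order. For fixed $t>0$ put
\[
h=t/\xi,\qquad I_i(t,a)=\mu_h\big(ae^{\ri\xi\tau}\mathbf 1_i\big).
\]
We claim that there are amplitudes $b,b'$, depending on $t$, such that
\begin{equation}\label{onestep}
\cP_h(ae^{\ri\xi\tau}\mathbf 1_2)=e^{\ri\xi\tau}\Big\{(e^{\ri t}a+hb)\mathbf 1_2+\Big(\frac h2\q_{12}\big(e^{\ri t}+e^{\ri t\cH_1\tau}\big)a+h^2b'\Big)\mathbf 1_1\Big\},
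\end{equation}
up to a uniform error that is smaller than every power of $1/\xi$.

Without refreshment, the step is a Verlet map $\Psi_i$ between two switching half-steps. We have $\Psi_i=\mathrm{id}+\cO(h)$ and $\xi\,\tau\circ\Psi_i=\xi\tau+t\cH_i\tau+\cO(h)$, with all derivatives. Expanding the two switching matrices gives \eqref{onestep}. The two terms containing $\q_{12}$ correspond to a switch before and after the Verlet map. If there is a refreshment, condition on the time of the last one. The rest of the step turns the test function into an amplitude times $e^{\ri\xi\tau}$ in each regime, uniformly in that time. Applying $\cR$ to it gives a negligible term, by repeated integration by parts in $v$. This proves the claim.

Integrate \eqref{onestep} against $\mu_h$. Up to a negligible error,
\begin{equation}\label{stationary}
(e^{\ri t}-1)I_2(t,a)+hI_2(t,b)+\tfrac h2I_1\big(t,\q_{12}(e^{\ri t}+e^{\ri t\cH_1\tau})a\big)+h^2I_1(t,b')=0 .
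\end{equation}
By \eqref{false}, $I_i(t,a)=\sum_jc_j(\xi)t^{\alpha_j}+\cO(\xi^{-\beta})$, with $c_j$ independent of $t$. The matrix $(t_l^{\alpha_j})$ is invertible for distinct $t_1,\dots,t_N>0$, by Descartes' rule of signs. This yields an interpolation principle: if $\alpha\le\beta$ and $I_i(t,a)=\cO(\xi^{-\alpha})$ for $N$ values of $t$, then the same bound holds for every $c_j(\xi)$, and hence for every $t$.

Suppose that $I_1$ and $I_2$ are $\cO(\xi^{-\alpha})$ for every $t$ and every amplitude. This is true for $\alpha=0$. Let $\alpha'=\min(\alpha+1,\beta)$. For $t\notin2\pi\mathbb Z$, \eqref{stationary} gives $I_2(t,a)=\cO(\xi^{-\alpha'})$. By interpolation this holds for all $t$, and for every amplitude.

Now take $t=2\pi l$, $1\le l\le N$. The first term of \eqref{stationary} vanishes, and we divide by $h$. The factor $\q_{12}(1+e^{\ri t\cH_1\tau})$ has no zero in $V$ and $a$ is arbitrary, so $I_1(t,a)=\cO(\xi^{-\alpha'})$ for every amplitude. By interpolation this too holds for all $t$.

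After finitely many rounds we reach $\alpha=\beta$. The bound on the coefficient of $t^2$ then reads $\nu_1(ae^{\ri\xi\tau}\mathbf 1_1)=\cO(\xi^{2-\beta})$. Negative $\xi$ follow by conjugation. Since $\beta-2>n+1$, Fourier inversion completes the proof.
\end{proof}

We now show that this density can fail to be $C^n$. We use three standard local facts on H\"older spaces of non-integer order, each with the corresponding norm bound. The first two follow from real interpolation and Besov embedding \cite[Chapter~6]{BL76}. The third is Bernstein's theorem on separate smoothness, see \cite{Kra83}.
\begin{itemize}
\item[(H1)] If, on a disc, $F-F_\delta=\cO(\delta^s)$ in $L^p$ and $F_\delta=\cO(\delta^{s-n})$ in $W^{n,p}$, and $\sigma<s-2/p$, then $F\in C^\sigma$.
\item[(H2)] If, for each $\delta\in(0,1)$, $F$ is the sum of a function of $C^\sigma$ norm $\cO(\delta)$ and one of $C^{\sigma+1}$ norm $\cO(1/\delta)$, then $F\in C^{\sigma+1/2}$.
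\item[(H3)] A function that is uniformly $C^{\sigma+1/2}$ in each variable separately is $C^{\sigma+1/2}$.
\end{itemize}

\begin{lemma}\label{lem_avg}
(a) If $F$ and $\cH_iF$ are bounded in $\cD^s$, then $F$ is locally bounded in $C^{n-1/4}$ and $\cR F$ is locally bounded in $C^{n+1/4}$.

(b) Near the origin, $f^{(2)}\in C^{n+1/4}$. For fixed $K$ and $q$ the bound is uniform in $\varepsilon$, provided $f$ stays bounded in $\cD^s$.
\end{lemma}

\begin{proof}
(a) The $L^p$ norm on the unit disc centred at $z$ is at most $Ce^{C|z|^2/p}|\cdot|_p$. By (H1), the $C^\sigma$ norms of $F$ and $\cH_iF$ on this disc are $\cO(e^{\theta|z|^2})$ for every $\theta>0$.

Suppose more generally that $F$ and $F_1=(v\partial_x+b\,\partial_v)F$ are $C^\sigma$, and consider $x\mapsto\int\mathsf kF\der v$, where $b$ and $\mathsf k$ are smooth. With $\chi$ as in Lemma~\ref{lem_split}, the part with kernel $\mathsf k\chi(v/\delta)$ has $C^\sigma$ norm $\cO(\delta)$. For $\mathsf k_\delta=\mathsf k(1-\chi(v/\delta))$, integration by parts gives
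\[
\partial_x\int\mathsf k_\delta F\der v=\int\Big((\partial_x\mathsf k_\delta)F+\frac{\mathsf k_\delta}vF_1+\partial_v\Big(\frac{b\,\mathsf k_\delta}v\Big)F\Big)\der v,
\]
plus boundary terms if the interval is finite. All these terms have $C^\sigma$ norm $\cO(1/\delta)$. By (H2) the integral is $C^{\sigma+1/2}$ in $x$. This applies to $\cR F$, whose Gaussian kernel controls the tails. As $\cR F$ is smooth in $v$, (H3) gives (a).

(b) By \eqref{system}, part (a) applies to $f^{(1)}$ and $f^{(2)}$. Use coordinates $x+K=\varrho\cos\theta$, $v=-\varrho\sin\theta$ on an annulus around $\varrho=K$. Then $\cH_2=\partial_\theta$, so $f^{(2)}$ is $C^{\sigma+1}$ in $\theta$. Solving \eqref{system} on each circle gives
\[
f^{(2)}(\varrho,\theta)=\int_\theta^{\theta+2\pi}\mathsf k(\varrho,\theta,\theta')\big(g^{(2)}+\lambda\cR f^{(2)}+\q_{21}f^{(1)}\big)(\varrho,\theta')\der\theta',
\]
where the periodic Green function $\mathsf k$ of $\lambda+\q_{21}-\partial_\theta$ is smooth on this range. The first two terms are $C^{\sigma+1/2}$ in $\varrho$ by (a).

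For the third, $\cH_1=\cH_2+(U_2'-U_1')\partial_v$ is a nonvanishing smooth multiple of a field $\sin\theta\,\partial_\varrho+b\,\partial_\theta$ with $b$ smooth. The argument of (a), with $\sin\theta'$ in place of $v$ in the cutoff and the denominators, shows that this term is also $C^{\sigma+1/2}$ in $\varrho$, uniformly in $\theta$. Now use (H3).
\end{proof}

For a function $F(x,v)$, let $[F]_n$ be the coefficient of $u^n$ in the expansion of $F(u,u)$ at $u=0$. By Lemma~\ref{lem_avg} and $q(0)=1$, the following number is well defined:
\begin{equation}\label{Lambda}
\Lambda=\big[g^{(1)}+\lambda\cR f^{(1)}+\varepsilon f^{(2)}+\varepsilon(q-1)(f^{(2)}-f^{(1)})\big]_n .
\end{equation}

\begin{lemma}\label{lem_log}
If $\Lambda\ne0$, the conclusion of Lemma~\ref{lem_alias} is false.
\end{lemma}

\begin{proof}
Put $u=(x+v)/2$ and $y=(x-v)/2$. Near the origin $\cH_1=u\partial_u-y\partial_y$, and \eqref{system} reads
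\[
\big(n+\varepsilon(q(y)-1)-u\partial_u+y\partial_y\big)f^{(1)}=G,
\]
where
\[
G=g^{(1)}+\lambda\cR f^{(1)}+\varepsilon q(u+y)f^{(2)}-\varepsilon\big(q(u+y)-q(y)\big)f^{(1)} .
\]
The first three terms are $C^{n+1/4}$, and the last is $u$ times a $C^{n-1/4}$ function. Hence
\[
G=\sum_{j=0}^nG_j(y)u^j+\cO(|u|^{n+1/4}),
\]
with bounded $G_j$ and $G_n(y)=\Lambda+\cO(|y|^{1/4})$.

Fix a small $u_0>0$. For $0<u<u_0$ and $|y|\le u_0$ put $t_*=\log(u_0/u)$. Integration along characteristics gives
\[
f^{(1)}(u,y)=e^{-nt_*}\psi(t_*,y)f^{(1)}(u_0,ye^{-t_*})+\int_0^{t_*}e^{-nt}\psi(t,y)\,G(ue^t,ye^{-t})\der t,
\]
where $\psi(t,y)=\exp\big(-\varepsilon\int_0^t(q(ye^{-t'})-1)\der t'\big)=\psi(\infty,y)+\cO(e^{-t})$. The first term and the contribution of the remainder of $G$ are $\cO(u^n)$. For $j<n$, extending the integral of the $j$th term to infinity changes it by $\cO(u^n)$. The term $j=n$ gives $u^n(\Lambda\psi(\infty,y)t_*+\cO(1))$. Thus, with bounded $a_j$,
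\begin{equation}\label{logsing}
f^{(1)}(u,y)=\sum_{j<n}a_j(y)u^j+\Lambda\,\psi(\infty,y)\,u^n\log(1/u)+\cO(u^n).
\end{equation}

Recall that $\nu_1=(\Theta f)\mu$. The function $\tau'=\Theta\tau$ vanishes on $\{u=0\}$ and has nonzero gradient. So $(\tau',y)$ are local coordinates, and $u$ is $\tau'$ times a nonvanishing smooth function. Take $a\ge0$ with $a(0)>0$. The density in Lemma~\ref{lem_alias} is the integral of $f^{(1)}$ over $y$, at fixed $\tau'$, against a smooth nonnegative weight which is positive at the origin. By \eqref{logsing}, on one side of $\tau'=0$ it equals a polynomial plus $c\Lambda|\tau'|^n\log(1/|\tau'|)+\cO(|\tau'|^n)$, with $c>0$. Such a function is not $C^n$.
\end{proof}

It remains to arrange $\Lambda\ne0$. For this we need one explicit coefficient.

\begin{lemma}\label{lem_gauss}
For $d=m=1$ and $U=x^2/2$, the scheme $\mathrm{[SEBES]}=\mathrm{[EBE]}$ has, for every $\lambda>0$,
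\[
\nu_1(x^2)=\frac1{6(1+\cos\phi)}-\frac14<0 .
\]
\end{lemma}

\begin{proof}
Put $\gamma_0=\lambda(1-\cos\phi)$, $\gamma_1=\lambda\sin^2\phi$ and $\mathrm C=[\rE,\rB]$. Direct calculation gives
\[
\begin{array}{c|ccccc}
\varphi&\rE\varphi&\rB\varphi&\mathrm C\varphi&\mu([\rB,\mathrm C]\varphi)&\mu([\rE,\mathrm C]\varphi)\\\hline
x^2&2xv&0&2x^2&0&2\gamma_0\\
xv&v^2-\gamma_0xv&-x^2&-\gamma_0x^2&2&2-\gamma_0^2\\
v^2&\gamma_1(1-v^2)&-2xv&2(\gamma_0-\gamma_1)xv-2v^2&2\gamma_1-4\gamma_0&2\gamma_0-4\gamma_1
\end{array}
\]
By \eqref{dual}, \eqref{S1} and \eqref{rec},
\[
\nu_1(\cA\varphi)=\tfrac1{12}\mu([\rB,\mathrm C]\varphi)+\tfrac1{24}\mu([\rE,\mathrm C]\varphi).
\]
For $\varphi=x^2,xv,v^2$ this equals $\gamma_0/12$, $1/4-\gamma_0^2/24$ and $-\gamma_0/4$, respectively. The function $\varphi=xv+\gamma_0x^2/2+(x^2+v^2)/\gamma_1$ satisfies $\cA\varphi=1-x^2$, and $\nu_1(1)=0$. Hence $\nu_1(x^2)=\gamma_0/(6\gamma_1)-1/4$.
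\end{proof}

\begin{lemma}\label{lem_nonzero}
There are $K\in[1,2]$ and a profile $q$ such that $\Lambda\ne0$ for all small $\varepsilon>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: weak switching.} Fix $K$ and $q$. Let $\mu^{(i)}$ and $\cK_i$ be the Gibbs measure and the Poisson operator of regime $i$ alone, with refreshment rate $n$. Write $g=g_0+\varepsilon g_1+\varepsilon^2g_2$ and $F_i=\cK_ig_0^{(i)}$. From \eqref{system} we get $f^{(i)}=c_i+F_i+\varepsilon r_i$, where $c_i=\mu^{(i)}(f^{(i)})$ and
\begin{equation}\label{ri}
r_i=\cK_i\big(g_1^{(i)}+\varepsilon g_2^{(i)}-(\cR-I)f^{(i)}+\varepsilon^{-1}\q_{ij}(f^{(j)}-f^{(i)})\big).
\end{equation}
Integrating \eqref{system} against $\mu^{(1)}$ gives
\begin{equation}\label{flux}
\mu^{(1)}\big(q\,(f^{(2)}-f^{(1)})\big)=0 .
\end{equation}
Both operations are justified by the approximations \eqref{frac}--\eqref{graph}.

Let $\|F\|_*=\sup|F|/w^r$, with $r$ so large that $g_0,g_1,g_2$ have finite norm. By Theorem~\ref{thm_erg}, $\|f\|_*<\infty$ and $\|r_i\|_*\le C(1+\|f\|_*)$, with $C$ independent of $\varepsilon$. Equation \eqref{flux} determines $c_2-c_1$, and $\mu(f)=0$ says that a convex combination of $c_1$ and $c_2$ vanishes. Together these give $\|f\|_*\le C+C\varepsilon\|f\|_*$. So $f$, $r_1$ and $r_2$ stay bounded as $\varepsilon\to0$, and in this norm
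\begin{gather*}
f^{(2)}-f^{(1)}\to D_q:=F_2-F_1-\frac{\mu^{(1)}(q(F_2-F_1))}{\mu^{(1)}(q)},\\
r_1\to\cK_1\big(g_1^{(1)}-(\cR-I)F_1+qD_q\big).
\end{gather*}

By (U), $f$ stays bounded in $\cD^s$. By \eqref{ri} and Proposition~\ref{prop_poisson}, so do $r_1$ and $\cH_1r_1$. Lemma~\ref{lem_avg} and the Arzel\`a--Ascoli theorem show that, near the origin, $\cR r_1$ and $f^{(2)}-c_2$ converge in $C^n$, and $f^{(2)}-f^{(1)}$ converges in $C^{n-1}$. Substituting in \eqref{Lambda},
\begin{equation}\label{Lexp}
\Lambda=\Lambda_0+\varepsilon\Lambda_1(q)+o(\varepsilon),\qquad
\Lambda_1(q)=C_*+\big[n\cR\cK_1(qD_q)+(q-1)D_q\big]_n,
\end{equation}
where $\Lambda_0$ and $C_*$ do not depend on $q$. Whatever the value of $\Lambda_0$, it suffices to find $K$ and $q$ with $\Lambda_1(q)\ne0$.

\emph{Step 2: there are $K$ and $q$ with $D_q(0,0)\ne0$.} Suppose not, and let a bar denote the Gaussian average in $v$. Then $\mu^{(1)}(q(F_2-F_1))/\mu^{(1)}(q)$ is the same for all profiles. Varying $q$ shows that $\bar F_2-\bar F_1$ is constant in $x$, for every $K\in[1,2]$.

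Now $F_1$ does not depend on $K$, and $F_2(x,v)=F(x+K,v)$, where $F$ is the function $f_1$ of Lemma~\ref{lem_gauss} with $\lambda=n$. So $\bar F(x+t)-\bar F(x)$ is independent of $x$ for each $t\in[0,1]$. The continuous function $\bar F$ is therefore affine, and hence orthogonal to $x^2-1$ under $\mathcal N(0,1)$. This contradicts Lemma~\ref{lem_gauss}.

\emph{Step 3: perturbing the profile.} Take $K$ and $q$ from Step~2, and let $q_\delta=q+x^n\chi(x/\delta)$. For small $\delta$ these are profiles. They are bounded in $C^n$ and converge uniformly to $q$, and $D_{q_\delta}-D_q$ is a constant tending to zero.

Since $s<n$, the functions $q_\delta D_{q_\delta}$ are bounded in $\cD^s$. They converge to $qD_q$ in $\|\cdot\|_*$. By Proposition~\ref{prop_poisson} and Lemma~\ref{lem_avg}(a), $\cR\cK_1(q_\delta D_{q_\delta})\to\cR\cK_1(qD_q)$ in $C^n$ near the origin. On the other hand,
\[
[(q_\delta-1)D_{q_\delta}]_n=[(q-1)D_{q_\delta}]_n+D_{q_\delta}(0,0).
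\]
Therefore $\Lambda_1(q_\delta)\to\Lambda_1(q)+D_q(0,0)$. So either $\Lambda_1(q)\ne0$, or $\Lambda_1(q_\delta)\ne0$ for some fixed small $\delta$.
\end{proof}

Take $K$ and $q$ from Lemma~\ref{lem_nonzero}, and $\varepsilon<\varepsilon_0$ small. Lemmas~\ref{lem_alias} and~\ref{lem_log} then exclude \eqref{false}. This proves Theorem~\ref{thm_lower}. \qed

\section{Illustration}

We evaluate our bound for the two-component Gaussian mixture used in the experiments of \cite{Tre25} and \cite[Section~6]{Sha26}. Its precision matrices are
\[
H_1=\frac1{0.99}\begin{pmatrix}0.5&-0.1\\-0.1&2\end{pmatrix},\qquad
H_2=\frac1{0.99}\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix},
\]
and \cite{Sha26} takes $\lambda=1$ and $\phi=\pi/4$. Here $L>2$, so \eqref{threshold} would require $\lambda>8$. That experiment is therefore outside the range of \eqref{old}.

With $M=(H_1+H_2)/2=\operatorname{diag}(0.75,1.5)/0.99$ we find
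\[
(M-H_i)M^{-1}(M-H_i)=\operatorname{diag}(1/11,\,2/11),\qquad i=1,2.
\]
So \eqref{omega} holds with $\omega=1/\sqrt{22}$, and $\lambda/\omega>4.69$. For any rates satisfying Assumptions~\ref{A2}--\ref{A3} with $k=4$, Theorem~\ref{thm_exp} gives
\[
\mu_h=\mu+h^2\nu_1+h^4\nu_2+h^6\nu_3+\cO(h^{6.69}).
\]
This accounts for the second order observed in \cite{Sha26}. It also shows that $(64\mu_{h/4}-20\mu_{h/2}+\mu_h)/45$ has bias $\cO(h^6)$ for every measurable observable of polynomial growth.

\section{Concluding remarks}

The symmetric $[\rE,\rB,\rS]$ schemes are geometrically ergodic and of second order at every refreshment rate. The rate determines how far the invariant measure can be expanded in total variation, and hence how many levels of extrapolation such an expansion can justify. We leave three questions open.
\begin{itemize}
\item[(i)] A gap of one power of $h$ remains between Theorems~\ref{thm_exp} and~\ref{thm_lower}.
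\item[(ii)] Theorem~\ref{thm_lower} concerns total variation. It does not exclude a longer expansion for a fixed smooth observable, or for the position marginal.
\item[(iii)] Our constants are not explicit in the dimension. The aliasing argument also needs two regimes, so the best order for $m=1$ may be higher than the one proved here.
\end{itemize}

\end{document}
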